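\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{^{\rm t}}
\newcommand{\bb}{\bm\beta}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bx}{\bm x}
\newcommand{\bxi}{\bm\xi}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Nk}{N_{\rm kink}}
\newcommand{\Ns}{N_{\rm step}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bfseries Sharp worst-case bounds for path-following\\ in the constrained LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the worst-case number of steps needed to trace the solution path of a LASSO problem with $p$ coefficients, $m$ linear inequalities and $m_e$ linear equalities. Hobson, Butcher and Lentati proved that their CLASSO algorithm terminates within $36^p16^m$ steps when the Hessian is positive definite and the feasible set is nonempty. For the same algorithm and hypotheses we prove the bound $2^{m-1}(3^p-1)$. This is asymptotically exact, including the leading constant, whenever $m+m_e+1\le p/\log_{3/2}p$: we construct problems with independent constraint rows whose paths have $(1-o(1))\,2^{m-1}3^p$ kinks. In this range, to first order, each inequality doubles the worst case of the unconstrained LASSO, equalities leave it unchanged, and no exact path-following method has a smaller worst case than CLASSO. For all $p\ge2$ and $m\ge1$ we determine the $(p-1)$th root of the worst-case step count of CLASSO up to an absolute constant. For fixed $p$ the count is $\Theta(m^{p-1})$, and this order is attained on a path with only two kinks.

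\smallskip
\noindent\textbf{Keywords:} Constrained lasso; solution path; worst-case complexity; parametric quadratic programming; minimum-norm multiplier
\end{abstract}

\section{Introduction}\label{sec:intro}

The LASSO \citep{Tibshirani1996} fits a linear model by least squares with an $L_1$ penalty of weight $\lambda$. Prior knowledge about the coefficients, such as their signs, their order or their sum, is often imposed through linear equalities and inequalities. The solution of the resulting constrained LASSO is a piecewise affine function of $\lambda$, and a path-following method computes it one piece at a time. The cost of such a method is therefore governed by the number of steps it takes.

Without constraints the worst case is known exactly. \citet{Mairal2012} showed that a path in $p$ coefficients has at most $(3^p-1)/2$ kinks, and that this number occurs. Constraints raise two further difficulties. They create kinks of their own, and their multipliers need not be unique, so that a method may spend many steps revising its multipliers while the coefficients move along a single segment.

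\citet{Hobson2026} showed that the second difficulty can prevent termination altogether. Their algorithm, CLASSO, avoids this by following the multiplier of least norm. With $m$ inequality rows, they prove that it traverses the whole path in at most
\begin{equation}
(3^p2^m)^2\,2^{2p+2m}=36^p\,16^m
\label{eq:old}
\end{equation}
steps, and that the path has at most $3^p2^m-1$ kinks. This leaves open the true growth of either quantity, and whether the first can really be much larger than the second.

In this paper we prove, under the same hypotheses, that the numbers of kinks and of CLASSO steps satisfy
\begin{equation}
\Nk\le\Ns\le 2^{m-1}(3^p-1).
\label{eq:intro_upper}
\end{equation}
The coefficients and the least-norm multiplier are together the limit of the solutions of a single penalised problem. It is therefore enough to count the pieces of one path, and no separate factor for the multipliers is needed.

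We then show that \eqref{eq:intro_upper} is sharp. For $m$ inequalities and $m_e$ equalities, with $k=\lfloor p/(m+m_e+1)\rfloor\ge1$, we construct a problem with
\begin{equation}
\Nk\ge 2^{m-1}3^p\,\bigl[1-(2/3)^k\bigr]^{m+m_e+1}.
\label{eq:intro_lower}
\end{equation}
The last factor tends to one if $p\to\infty$ with $m+m_e+1\le p/\log_{3/2}p$. For example, with $p=100$ and four constraints the two bounds differ by less than $0.2$ per cent. The obstacle in the construction is that each coefficient must retain its factor of three while also helping an inequality to supply a factor of two. A constraint can involve only the coefficients, and not $\lambda$ or the earlier multipliers. We overcome this with a LASSO path that crosses one fixed hyperplane on almost all of its segments.

When the constraints greatly outnumber the coefficients, the dependence on $m$ ceases to be exponential. For all $p\ge2$ and $m\ge1$, we show that the worst-case step count lies between
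\begin{equation}
\Bigl[\frac12\Bigl(1+\frac{m}{p-1}\Bigr)\Bigr]^{p-1}
\qquad\mbox{and}\qquad
9\Bigl[6{\rm e}\Bigl(1+\frac{m}{p-1}\Bigr)\Bigr]^{p-1}.
\label{eq:intro_many}
\end{equation}
The lower bound holds on paths with two kinks. The number of CLASSO steps can thus be exponentially larger than the number of kinks on a given problem, even though the two worst cases agree to first order when there are few constraints.

We proceed as follows. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:prior} recalls the CLASSO step. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and Section~\ref{sec:conc} concludes. The two proofs needed only for \eqref{eq:intro_many} are given in Appendices~\ref{app:count} and~\ref{app:certificate}.

\section{Related work}\label{sec:related}

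For the unconstrained problem, the path is traced by the LASSO modification of LARS \citep{Efron2004}. The upper bound of \citet{Mairal2012} rests on the observation that a path cannot contain two opposite non-zero sign vectors. Their lower bound adds one variable at a time, on a new scale, so that the existing path is traversed three times. We use both ideas. Rank-deficient designs and ties are treated by \citet{Tibshirani2013} and \citet{Bringmann2018}. For randomly perturbed designs, polynomial bounds are given by \citet{Li2018} and \citet{Sharma2026}; these do not concern the worst case.

For the constrained problem, \citet{Gaines2018} give a path algorithm under a rank condition on the binding rows. \citet{Schmelzer2026} identify the path with that of the Critical Line Algorithm of portfolio selection. As far as we know, the bounds of \citet{Hobson2026} are the best available for general constraints, and no lower bound matching their kink count has been given. Within parametric quadratic programming, \citet{Spjotvold2007} study continuous selections from non-unique solutions, and \citet{Berkelaar1997} handle degeneracy through optimal partitions. The convergence of penalty multipliers to a distinguished dual solution is classical; see \citet{Alvarez2012} and the references there. We include the short proof of the case that we need.

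Long parametric paths are usually built by making a slow subproblem drive a fast one back and forth. This principle goes back to \citet{Klee1972}, was systematised in the deformed products of \citet{Amenta1999}, and was brought to regularisation paths by \citet{Gartner2012}. Such an example can be placed inside one orthant of a constrained LASSO, but its variables then keep their signs and contribute no factor of three. Our constructions follow the same principle and are expressed through compositions of sawtooth maps, a device also used to count the linear regions of neural networks \citep{Montufar2014}. The new ingredient is Proposition~\ref{prop:block}(ii), which allows the factors due to signs and to constraints to be multiplied with negligible loss. Table~\ref{tab:summary} compares the bounds.

\begin{table}[t]
\centering
\caption{Worst-case bounds for $p$ coefficients and $m$ inequalities. The lower bound marked $\ast$ holds as $p\to\infty$ with $m+m_e+1\le p/\log_{3/2}p$. The last row is for fixed $p\ge2$ as $m\to\infty$.}
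\label{tab:summary}
\smallskip
\begin{tabular}{llcc}
\toprule
Source & Quantity & Upper bound & Lower bound\\
\midrule
\citet{Mairal2012} & kinks, no constraints & $(3^p-1)/2$ & $(3^p-1)/2$\\
\citet{Hobson2026} & kinks & $3^p2^m-1$ & ---\\
\citet{Hobson2026} & steps & $36^p16^m$ & ---\\
This paper & kinks and steps & $2^{m-1}(3^p-1)$ & $(1-o(1))\,2^{m-1}3^p$ $^\ast$\\
This paper & steps & $O(m^{p-1})$ & $\Omega(m^{p-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}\label{sec:problem}

Let $f(\bb)=\frac12\norm{\bm y-\bm X\bb}^2$, where $\bm X$ is $n\times p$ and $\norm{\cdot}$ is the Euclidean norm. For $\lambda\ge0$ we study
\begin{equation}
\min_{\bb}\ f(\bb)+\lambda\norm{\bb}_1
\quad\mbox{subject to}\quad
\bm a_i\tr\bb=b_i\ \ (i\in\mathcal E),\qquad
\bm a_i\tr\bb\le b_i\ \ (i\in\mathcal I).
\label{eq:problem}
\end{equation}
Here $|\mathcal E|=m_e$, $|\mathcal I|=m$, and the $\bm a_i\tr$ are the rows of a matrix $\bm A$. Put $\bm H=\bm X\tr\bm X$ and $\bm h=\bm X\tr\bm y$. We call the problem \emph{admissible} if $\bm H\succ\bm 0$ and the feasible set is nonempty. No independence of the rows is assumed. Every pair $(\bm H,\bm h)$ with $\bm H\succ\bm0$ arises with $n=p$, from $\bm X=\bm H^{1/2}$ and $\bm y=\bm H^{-1/2}\bm h$, so we shall specify examples by their quadratic objectives.

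An admissible problem has a unique solution $\bb(\lambda)$, which is continuous in $\lambda$. Its multipliers, or \emph{certificates}, are the vectors $\bmu$ satisfying the Karush--Kuhn--Tucker conditions
\begin{equation}
\bm h-\bm H\bb-\bm A\tr\bmu\in\lambda\,\partial\norm{\bb}_1,
\qquad
\mu_i\ge0,\quad \mu_i(\bm a_i\tr\bb-b_i)=0\quad(i\in\mathcal I)
\label{eq:kkt}
\end{equation}
at $\bb=\bb(\lambda)$. Since the constraints are linear, these vectors form a nonempty polyhedron $\mathcal M(\lambda)$. Its point of least norm is the \emph{canonical certificate} $\bmu^\star(\lambda)$, and we call $(\bb,\bmu^\star)$ the \emph{canonical pair}.

A \emph{break} of a function on $(0,\infty)$ is a point having no neighbourhood on which the function is affine. A function is affine on every open interval that contains no break. The \emph{kinks} are the breaks of $\bb$. We write $\Nk$ for their number, so that the path has $\Nk+1$ segments, one of them unbounded.

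\section{Prior termination result of Hobson et al.}\label{sec:prior}

We consider CLASSO as in the termination theorem of \citet[Section~6.1]{Hobson2026}: in exact arithmetic, run down to $\lambda=0$, with no iteration limit or minimum step. Let $\bb^{(0)}$ minimise $f$ among the feasible points of least $L_1$ norm. The run begins at the smallest value $\lambda^{(0)}$ at which $\bb^{(0)}$ solves \eqref{eq:problem}. We write $\Ns$ for the number of steps in this run, including those that change only the certificate.

At a current value $\lambda>0$, a quadratic programme gives the left derivative $\dot{\bb}$ of the path. The \emph{outgoing pattern} consists of the signs and the binding rows of $\bb(\lambda)-\Delta\dot{\bb}$ for small $\Delta>0$. While this pattern persists, the conditions \eqref{eq:kkt} at $\lambda-\Delta$ form a system
\begin{equation}
\bm r_i\tr\bmu\le c_i+\Delta\dot c_i
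\label{eq:cert_rows}
\end{equation}
with fixed normals, in which each equation is written as two inequalities. Among the rates $\bm w$ with $\bm r_i\tr\bm w\le\dot c_i$ on the rows tight at $\bmu^\star(\lambda)$, the algorithm minimises first $\bmu^\star(\lambda)\tr\bm w$ and then $\norm{\bm w}$, obtaining $\bm w^\star$. It moves along the line
\begin{equation}
\bigl(\bb(\lambda)-\Delta\dot{\bb},\ \bmu^\star(\lambda)+\Delta\bm w^\star\bigr).
\label{eq:line}
\end{equation}
Let $\mathcal T^\star$ index the rows of \eqref{eq:cert_rows} that are tight along this whole line. The step length $\bar\Delta$ is the largest $\Delta\le\lambda$ for which:
\begin{enumerate}
\item[\textbf{(S1)}] the coefficients in \eqref{eq:line} obey the outgoing pattern, with its inequalities taken weakly;
\item[\textbf{(S2)}] the multipliers in \eqref{eq:line} satisfy \eqref{eq:cert_rows};
\item[\textbf{(S3)}] $-(\bmu^\star(\lambda)+\Delta\bm w^\star)\in{\rm cone}\{\bm r_i:i\in\mathcal T^\star\}$.
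\end{enumerate}
We use the following property of this step.

\begin{proposition}[The CLASSO step; {\citealp[Section~6.1]{Hobson2026}}]
\label{prop:step}
For an admissible problem and $\lambda>0$, one has $\bar\Delta>0$, and \eqref{eq:line} is the canonical pair at $\lambda-\Delta$ for every $\Delta\in[0,\bar\Delta]$.
\end{proposition}

The bound \eqref{eq:old} is obtained by indexing the possible ends of a step by two primal patterns and a face of the certificate polyhedron. We replace this indexing by an intrinsic description.

\begin{proposition}[Steps end only at breaks]
\label{prop:maximal}
If the canonical pair is affine on $(\lambda',\lambda)$, where $0\le\lambda'<\lambda$, then the step from $\lambda$ has $\bar\Delta\ge\lambda-\lambda'$. Consequently, if the canonical pair has $K$ breaks in $(0,\lambda)$, a run from $\lambda$ takes at most $K+1$ steps.
\end{proposition}

\begin{proof}
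By Proposition~\ref{prop:step}, the canonical pair equals \eqref{eq:line} for small $\Delta$, and hence for all $\Delta$ in $J=(0,\lambda-\lambda')$. The vector $\bm h-\bm H\bb-\bm A\tr\bmu^\star$ is continuous on $J$, and its $j$th entry is $(\lambda-\Delta)\sign\beta_j$ wherever $\beta_j\ne0$. No coefficient can therefore change sign in $J$.

An affine function that vanishes at a point of $J$ without changing sign vanishes identically. Applying this to the coefficients and to the slacks of the inequalities shows that the signs and binding rows are those of the outgoing pattern throughout $J$. This gives \textbf{(S1)}, and shows that \eqref{eq:cert_rows} describes $\mathcal M(\lambda-\Delta)$, which gives \textbf{(S2)}. Applying the same observation to the slacks of \eqref{eq:cert_rows} shows that the tight rows are exactly those of $\mathcal T^\star$. Condition \textbf{(S3)} is then the optimality condition for the least-norm point of $\mathcal M(\lambda-\Delta)$, so it also holds on $J$. Thus $\bar\Delta\ge\lambda-\lambda'$, and every step reaches the next break or zero.
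\end{proof}

\section{An upper bound on the number of steps}\label{sec:upper}

We bound the breaks of the canonical pair by approximating it with a path that has no multiplier degeneracy. Pointwise convergence is sufficient for this purpose.

\begin{proposition}[Breaks of a limit]
\label{prop:limit}
Suppose that $\bm F_\epsilon\to\bm F$ pointwise on an open interval $J$ as $\epsilon\to0$. If $\bm F_\epsilon$ has at most $K$ breaks in $J$ for all small $\epsilon$, then so does $\bm F$.
\end{proposition}

\begin{proof}
Otherwise choose disjoint open intervals around $K+1$ breaks of $\bm F$. Each contains three points at which the values of $\bm F$ fit no affine function. The same is true of $\bm F_\epsilon$ for small $\epsilon$, so $\bm F_\epsilon$ has a break in each interval.
\end{proof}

\subsection{The penalised path}

Let $\bm\pi$ replace the entries of a vector indexed by $\mathcal I$ with their positive parts, leaving those indexed by $\mathcal E$ unchanged. For an admissible problem and $\epsilon>0$, define
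\begin{equation}
\bb_\epsilon(\lambda)=\argmin_{\bb\in\mathbb R^p}\Bigl\{f(\bb)+\lambda\norm{\bb}_1+\frac1{2\epsilon}\norm{\bm\pi(\bm A\bb-\bm b)}^2\Bigr\},
\qquad
\bmu_\epsilon=\frac1\epsilon\bm\pi(\bm A\bb_\epsilon-\bm b).
\label{eq:penalised}
\end{equation}
The minimiser is unique, and is characterised by
\begin{equation}
\bm h-\bm H\bb_\epsilon-\bm A\tr\bmu_\epsilon\in\lambda\,\partial\norm{\bb_\epsilon}_1.
\label{eq:pen_kkt}
\end{equation}

\begin{proposition}[Convergence to the canonical pair]
\label{prop:converge}
For each $\lambda>0$, one has $(\bb_\epsilon,\bmu_\epsilon)\to(\bb,\bmu^\star)$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
Put $\bm d=\bm A\bb-\bm b$ and $\bm d_\epsilon=\bm A\bb_\epsilon-\bm b$. Monotonicity of the subdifferential, applied to \eqref{eq:kkt} and \eqref{eq:pen_kkt}, gives
\[
(\bb_\epsilon-\bb)\tr\bm H(\bb_\epsilon-\bb)+(\bmu_\epsilon-\bmu^\star)\tr(\bm d_\epsilon-\bm d)\le0.
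\]
The definitions and the sign conditions give
\[
\bmu_\epsilon\tr\bm d_\epsilon=\epsilon\norm{\bmu_\epsilon}^2,\qquad
\bmu_\epsilon\tr\bm d\le0,\qquad
\bm d_\epsilon\tr\bmu^\star\le\epsilon\,\bmu_\epsilon\tr\bmu^\star,\qquad
\bm d\tr\bmu^\star=0.
\]
Hence
\[
0\le(\bb_\epsilon-\bb)\tr\bm H(\bb_\epsilon-\bb)
\le\epsilon\,\bmu_\epsilon\tr(\bmu^\star-\bmu_\epsilon)
\le\tfrac14\epsilon\norm{\bmu^\star}^2.
\]
It follows that $\bb_\epsilon\to\bb$ and $\norm{\bmu_\epsilon}\le\norm{\bmu^\star}$. Any cluster point of $\bmu_\epsilon$ is non-negative on $\mathcal I$ and vanishes on the rows slack at $\bb$. It satisfies the inclusion in \eqref{eq:kkt} because the subdifferential has a closed graph. It is thus a point of $\mathcal M(\lambda)$ of norm at most $\norm{\bmu^\star}$, and so equals $\bmu^\star$.
\end{proof}

For any $\bb\in\mathbb R^p$, let $z(\bb)=\{i\in\mathcal I:\bm a_i\tr\bb>b_i\}$ be its \emph{violation set}, and let $P=\{\bb:z(\bb)=\varnothing\}$. We denote by $\mathcal Z$ the family of those violation sets whose rows are simultaneously binding at some point of $P$.

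\begin{proposition}[Breaks of the penalised path]
\label{prop:pen_count}
Fix $\Lambda>0$. For all sufficiently small $\epsilon$, the pair $(\bb_\epsilon,\bmu_\epsilon)$ has at most $\frac12(3^p-1)|\mathcal Z|$ breaks in $(0,\Lambda)$.
\end{proposition}

\begin{proof}
Give each $\lambda\in(0,\Lambda)$ the label $(\bm s,z)$, where $\bm s=\sign\bb_\epsilon(\lambda)\in\{-1,0,1\}^p$ and $z=z(\bb_\epsilon(\lambda))$.

We first show that $z\in\mathcal Z$ for all these $\lambda$ when $\epsilon$ is small. Comparison with a fixed feasible point bounds the minimum in \eqref{eq:penalised} uniformly in $\epsilon$ and $\lambda<\Lambda$. Hence $\bb_\epsilon(\lambda)$ is bounded, and its constraint violations tend to zero uniformly. If a set $z$ occurs along a sequence $\epsilon\to0$, a cluster point of the corresponding minimisers lies in $P$ and satisfies $\bm a_i\tr\bb\ge b_i$ for $i\in z$. Thus $z\in\mathcal Z$. There are finitely many subsets of $\mathcal I$, so the claim follows.

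On the convex set where $z(\bb)=z$, the gradient of the smooth part of \eqref{eq:penalised} is $\bm H_z\bb-\bm h_z$, with
\[
\bm H_z=\bm H+\frac1\epsilon\sum_{i\in\mathcal E\cup z}\bm a_i\bm a_i\tr\succ\bm0,
\qquad
\bm h_z=\bm h+\frac1\epsilon\sum_{i\in\mathcal E\cup z}b_i\bm a_i.
\]
The points $(\lambda,\bb)$ of the path with label $(\bm s,z)$ are therefore those satisfying $\sign\bb=\bm s$, $z(\bb)=z$ and
\begin{equation}
(\bm h_z-\bm H_z\bb)_j=\lambda s_j\quad(s_j\ne0),
\qquad
|(\bm h_z-\bm H_z\bb)_j|\le\lambda\quad(s_j=0).
\label{eq:label}
\end{equation}
They form a convex subset of the graph of $\bb_\epsilon$. Each label consequently occupies an interval, possibly a single point, on which $\bb_\epsilon$ is affine. Since $z$ is fixed there, $\bmu_\epsilon$ is affine too.

Finally, for fixed $z$ the conditions \eqref{eq:label} are those of an ordinary LASSO, so opposite signs are excluded as in \citet{Mairal2012}. Indeed, suppose that $(\lambda,\bb)$ and $(\lambda',\bb')$ have labels $(\bm s,z)$ and $(-\bm s,z)$, with $\bm s\ne\bm0$. Then $\bb-\bb'$ has sign vector $\bm s$, and \eqref{eq:label} gives
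\[
-(\bb-\bb')\tr\bm H_z(\bb-\bb')=(\lambda+\lambda')\norm{\bb-\bb'}_1>0,
\]
which is impossible. Each $z$ thus occurs with at most $\frac12(3^p-1)$ non-zero sign vectors. The vector $\bm s=\bm0$ can occur only with $z=z(\bm0)$. The labels therefore divide $(0,\Lambda)$ into at most $1+\frac12(3^p-1)|\mathcal Z|$ intervals, and every break is a boundary between two of them.
\end{proof}

Clearly $|\mathcal Z|\le2^m$. When $m$ is large, the requirement that the rows bind at a common point of $P$ gives a much smaller count.

\begin{proposition}[Number of violation sets]
\label{prop:Z}
If $P$ is nonempty, then $|\mathcal Z|\le3\cdot2^p\binom{m+p-1}{p-1}$.
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:count}.
\end{proof}

\subsection{Length of the traversal}

\begin{theorem}[Step bound]
\label{thm:upper}
For every admissible problem, with any number of equality rows,
\begin{equation}
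\Nk\le\Ns\le\frac{3^p-1}{2}\,
\min\Bigl\{2^m,\ 3\cdot2^p\binom{m+p-1}{p-1}\Bigr\}.
\label{eq:upper}
\end{equation}
A run started at an arbitrary $\lambda>0$ exceeds the right-hand side by at most one step.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:limit}--\ref{prop:Z} on $(0,\Lambda)$ and let $\Lambda\to\infty$. The number $K$ of breaks of the canonical pair in $(0,\infty)$ is then at most the right-hand side of \eqref{eq:upper}. The last assertion follows from Proposition~\ref{prop:maximal}.

Let $\lambda_*$ be the largest break, or zero if there is none. On $(\lambda_*,\infty)$ the path $\bb$ is affine. It is also bounded, since $\norm{\bb(\lambda)}_1\le\norm{\bb(0)}_1$, and so is constant. Its value minimises $\norm{\bb}_1+f(\bb)/\lambda$ over the feasible set for all large $\lambda$, and is therefore $\bb^{(0)}$. Hence $\lambda^{(0)}\le\lambda_*$. If $K=0$, no step is taken. Otherwise $(0,\lambda^{(0)})$ contains at most $K-1$ breaks, and Proposition~\ref{prop:maximal} gives $\Ns\le K$.

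The values of $\lambda$ at which a given point is optimal form an interval, so $\bb$ is constant on $[\lambda^{(0)},\infty)$. It is affine on each step by Proposition~\ref{prop:step}. Every kink is thus the starting value of a step, and $\Nk\le\Ns$.
\end{proof}

For $p=m=10$, the bound \eqref{eq:old} is about $4\times10^{27}$, while \eqref{eq:upper} is about $3\times10^7$. For $m=0$, it is the bound of \citet{Mairal2012}, now valid under arbitrary equality constraints. The count of kinks also extends to singular Hessians.

\begin{corollary}[Rank-deficient designs]
Let $\bm X$ be arbitrary and the feasible set nonempty. The solution of \eqref{eq:problem} of least Euclidean norm has at most $2^{m-1}(3^p-1)$ breaks in $(0,\infty)$.
\end{corollary}

\begin{proof}
For $\lambda>0$ the solution set is nonempty, compact and convex. Adding $\frac12\epsilon\norm{\bb}^2$ to the objective gives an admissible problem. Its solution has norm at most that of the least-norm solution, and its cluster points as $\epsilon\to0$ solve \eqref{eq:problem}. It therefore converges to the least-norm solution. Now apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:limit}.
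\end{proof}

\section{Sharpness of the bound}\label{sec:lower}

We call an admissible problem \emph{$M$-alternating} if there are an affine function $v$ of the coefficients and values $\lambda_0>\dots>\lambda_M>0$ such that the numbers $v(\bb(\lambda_i))$ are non-zero and alternate in sign. Such a problem has
\begin{equation}
\Nk\ge M.
\label{eq:alt}
\end{equation}
Indeed, the $M$ successive increments of $v(\bb(\lambda))$ alternate in sign. There are thus $M$ successive points at which its slope is non-zero and alternates in sign, followed by a point beyond the last kink at which the slope is zero. A kink lies between each two consecutive points of this list.

Our examples are designed as triangular systems, in which each variable is a function of the preceding ones. They are realised by convex problems through a separation of scales, using the following observation.

\begin{proposition}[Perturbed triangular systems]
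\label{prop:tri}
Let $\bx^0$ solve $x_j=F_j(x_1,\dots,x_{j-1})$ for $j=1,\dots,k$, where $F_1$ is constant and each $F_j$ is Lipschitz. Suppose that vectors $\bx^\eta$ satisfy each equation with an error at most $C\eta(1+\norm{\bx^\eta})$, with $C$ independent of $\eta$. Then $\bx^\eta\to\bx^0$ as $\eta\to0$.
\end{proposition}

\begin{proof}
Induction on $j$ gives $\norm{\bx^\eta-\bx^0}\le C'\eta(1+\norm{\bx^\eta})\le C'\eta(1+\norm{\bx^0}+\norm{\bx^\eta-\bx^0})$. For small $\eta$ the last term can be absorbed on the left.
\end{proof}

\subsection{A path that crosses a hyperplane on most segments}

For a $k\times k$ matrix $\bm Q\succ\bm0$ and a vector $\bm q\ne\bm0$, consider the unconstrained \emph{block}
\begin{equation}
\bx(t)=\argmin_{\bx\in\mathbb R^k}\bigl\{\tfrac12\bx\tr\bm Q\bx-t\,\bm q\tr\bx+\norm{\bx}_1\bigr\},
\qquad t\in\mathbb R.
\label{eq:block}
\end{equation}
Part (i) of the next result is a form of the example of \citet{Mairal2012}. Its alternating function involves the parameter $t$. Once a constraint is attached to the block, the effective value of $t$ depends on a multiplier and cannot appear in a further constraint. Part (ii) supplies an alternating function of $\bx$ alone.

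\begin{proposition}[The block]
\label{prop:block}
Let $k\ge1$, $0<\gamma<1$ and $R=3^k-2^k$. One can choose $\bm Q\succ\bm0$ and $\bm q\ne\bm0$ so that:
\begin{enumerate}
\item[(i)] some linear function of $(t,\bx(t))$ is non-zero and alternates in sign at $(3^k+1)/2$ successive positive values of $t$;
\item[(ii)] there are a vector $\bm\ell$ and values $t_0<\dots<t_R$ at which $\bm\ell\tr\bx(t_i)$ lies alternately in the two sets $(-\infty,\gamma)$ and $(1,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: the triangular system.} Let $\clip u$ be the point of $[-1,1]$ nearest to $u$, and let $S(u)=u-\clip u$ be the soft-thresholding map. For $\delta>0$, put $\rho=1+\delta$, $\omega=\rho+2\rho/\delta$ and
\[
T(u)=\rho u-\omega S(u).
\]
At $-\rho,-1,1,\rho$ this map takes the values $\rho,-\rho,\rho,-\rho$. It therefore maps each of
\[
J_{-1}=[-\rho,-1],\qquad J_0=[-1,1],\qquad J_1=[1,\rho]
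\]
affinely onto $[-\rho,\rho]$. Define
\[
u_1=t,\qquad u_{j+1}=T(u_j),\qquad x_j^0=S(u_j),\qquad g_j=u_j-x_j^0=\clip u_j
\]
for $j=1,\dots,k$. Then $u_j=U_j(t,\bx^0)$ for $j\le k+1$, where $U_j$ is the linear function
\begin{equation}
U_j(t,\bx)=\rho^{j-1}t-\omega\sum_{i<j}\rho^{j-1-i}x_i.
\label{eq:U}
\end{equation}

By induction on $k$, the interval $[-\rho,\rho]$ is the union of $3^k$ closed intervals $I_{\bm s}$ with disjoint interiors, indexed by $\bm s\in\{-1,0,1\}^k$, such that $u_j\in J_{s_j}$ on $I_{\bm s}$ and $u_{k+1}$ maps $I_{\bm s}$ affinely onto $[-\rho,\rho]$. At the $3^k+1$ endpoints, $u_{k+1}$ is alternately $\rho$ and $-\rho$. Since $T$ is odd, half of these endpoints are positive. This proves (i) for $\bx^0$, with the function $U_{k+1}$.

\smallskip\noindent\textit{Step 2: eliminating the parameter.} Put
\[
\theta=\sum_{j=1}^k\rho^{1-j}g_j-k\rho^{-k}u_{k+1}.
\]
On substituting $g_j=U_j(t,\bx^0)-x_j^0$ and \eqref{eq:U}, the coefficient of $t$ is $k-k=0$. Hence $\theta=\bm\ell\tr\bx^0(t)$ for a fixed vector $\bm\ell$.

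Suppose that $\bm s$ has an entry $s_j=1$, so that $g_j=1$ throughout $I_{\bm s}$. All the $g_i$ lie in $[-1,1]$. At the two ends of $I_{\bm s}$ we therefore have
\begin{align*}
\theta&\le k-k\rho^{1-k} &&\mbox{where } u_{k+1}=\rho,\\
\theta&\ge\rho^{1-k}-(k-1)+k\rho^{1-k} &&\mbox{where } u_{k+1}=-\rho.
\end{align*}
As $\delta\to0$ these bounds tend to $0$ and $2$. Fix $\delta$ so that the first is below $\gamma$ and the second above $1$. There are $R=3^k-2^k$ such vectors $\bm s$, and their intervals have disjoint interiors. Listing the endpoints of these intervals in order gives at least $R$ changes between the two sets in (ii). A subsequence then proves (ii) for $\bx^0$.

\smallskip\noindent\textit{Step 3: realisation as a LASSO.} For $\eta>0$, consider
\begin{equation}
\min_{\bx}\ \sum_{j=1}^k\eta^j\bigl[\tfrac12x_j^2-x_jU_j(t,\bx)+|x_j|\bigr].
\label{eq:realise}
\end{equation}
The Hessian of the quadratic part does not depend on $t$. Its diagonal entries are $\eta^j$, and its other entries are $O(\eta^{\max(i,j)})$. Scaling the diagonal to one makes the other entries $O(\eta^{1/2})$, so the Hessian is positive definite for small $\eta$. The minimiser satisfies
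\[
x_j=S\Bigl(U_j(t,\bx)-\omega\sum_{i>j}\eta^{i-j}\rho^{i-1-j}x_i\Bigr).
\]
Since $S$ is Lipschitz, Proposition~\ref{prop:tri} shows that it tends to $\bx^0(t)$ for each $t$. Properties (i) and (ii) consist of finitely many strict inequalities, so they hold for the minimiser when $\eta$ is small.

In the variables $\eta^jx_j$, problem \eqref{eq:realise} has the form \eqref{eq:block} with $q_j=\rho^{j-1}$. This linear change of variables preserves (i) and (ii), with $\bm\ell$ rescaled accordingly.
\end{proof}

\begin{remark}
The count $R$ is the largest possible number of sign cells that a hyperplane can cut. If the hyperplane is $\bm\ell\tr\bx=b$ with $b\ge0$, then at least $2^k$ cells have $\ell_js_j\le0$ for every $j$, and these lie in one of its closed half-spaces.
\end{remark}

\subsection{Adding a constraint}

We now attach a block and one new row to a given problem. As the old alternating function increases, it first drives the block forwards through its path. An inequality then binds and drives the block back.

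\begin{proposition}[One further row]
\label{prop:compose}
Suppose that an admissible problem is $M$-alternating, with $M\ge1$. Let $k\ge1$ and $R=3^k-2^k$. There is an admissible problem with $k$ more coefficients and one more inequality that is $2MR$-alternating. There is also one with $k$ more coefficients and one more equality that is $MR$-alternating. In both cases, linear independence of the constraint rows is preserved.
\end{proposition}

\begin{proof}
Let $v$ and $\lambda_0>\dots>\lambda_M$ witness the alternation, and scale $v$ so that $|v(\bb(\lambda_i))|\ge3$ for all $i$. Take the block of Proposition~\ref{prop:block} with $\gamma=\lambda_M/\lambda_0$.

\smallskip\noindent\textit{Step 1: the block as a curve.} For $\zeta\in\mathbb R$, let $\bm\Gamma(\zeta)$ minimise $\frac12\bx\tr\bm Q\bx+\norm{\bx}_1$ subject to $\bm q\tr\bx=\zeta$, and let $\phi(\zeta)$ be the minimum. The map $\bm\Gamma$ is continuous, and $\phi$ is finite, even and strongly convex. Hence
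\[
\sigma(t)=\argmin_\zeta\{\phi(\zeta)-t\zeta\}
\]
is continuous, odd, non-decreasing and unbounded, and $\bx(t)=\bm\Gamma(\sigma(t))$. The values $\zeta_i=\sigma(t_i)$ increase strictly, since consecutive points $\bx(t_i)$ differ.

Put $v'(\bx)=\bm\ell\tr\bx-\lambda_M$. For every $\lambda\in[\lambda_M,\lambda_0]$, the number $v'(\lambda\bm\Gamma(\zeta_i))$ is negative if $\bm\ell\tr\bx(t_i)<\gamma$ and positive if $\bm\ell\tr\bx(t_i)>1$. Its sign thus alternates with $i$ and does not depend on $\lambda$. Let $\bar\zeta=\max_i|\zeta_i|$, and choose $L>0$ so that both $\sigma(L/\lambda_0)$ and $L/\lambda_0$ exceed $\bar\zeta$.

\smallskip\noindent\textit{Step 2: the new problem.} For $\eta>0$, minimise
\begin{equation}
f(\bb)+\lambda\norm{\bb}_1+\eta\bigl[\tfrac12\bx\tr\bm Q\bx-L\,v(\bb)\,\bm q\tr\bx+\lambda\norm{\bx}_1\bigr]
\label{eq:composed}
\end{equation}
over $(\bb,\bx)$, subject to the old constraints on $\bb$ and to
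\begin{equation}
\bm q\tr\bx\le L\,(2-v(\bb)),
\label{eq:newrow}
\end{equation}
or to the corresponding equality. The Schur complement of $\eta\bm Q$ in the Hessian is $\bm H-O(\eta)$, so the Hessian is positive definite for small $\eta$. Since $\bm q\ne\bm0$, the new row can be satisfied for every $\bb$, and it is not in the span of the old rows. In the variables $(\bb,\eta\bx)$ we therefore have an admissible problem of the form \eqref{eq:problem}.

Fix $\lambda>0$. For a given value $v=v(\bb)$, the substitution $\bx=\lambda\bx'$ shows that the best $\bx$ is $\lambda\bm\Gamma(\zeta(v,\lambda))$, where
\begin{equation}
\zeta(v,\lambda)=
\begin{cases}
\min\{\sigma(Lv/\lambda),\,L(2-v)/\lambda\} & \mbox{for an inequality},\\
L(2-v)/\lambda & \mbox{for an equality}.
\end{cases}
\label{eq:zeta}
\end{equation}
The resulting value of the bracket in \eqref{eq:composed} is $O(1+v^2)$ in absolute value. For the lower estimate, discard the new row and the $L_1$ term; for the upper estimate, insert $\bx=L(2-v)\bm q/\norm{\bm q}^2$.

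Let $(\bb^\eta,\bx^\eta)$ be the solution. Comparing it with the old solution $\bb(\lambda)$ and using strong convexity of $f$ gives
\[
\norm{\bb^\eta-\bb(\lambda)}^2\le C\eta\bigl(1+\norm{\bb^\eta-\bb(\lambda)}^2\bigr),
\]
with $C$ independent of $\eta$. Thus, as $\eta\to0$,
\begin{equation}
\bb^\eta\to\bb(\lambda),\qquad
\bx^\eta\to\lambda\bm\Gamma(\hat\zeta(\lambda)),
\qquad\mbox{where}\quad
\hat\zeta(\lambda)=\zeta\bigl(v(\bb(\lambda)),\lambda\bigr).
\label{eq:comp_limit}
\end{equation}

\smallskip\noindent\textit{Step 3: counting.} The function $\hat\zeta$ is continuous. Consider first an inequality, and let $\lambda\in[\lambda_M,\lambda_0]$. By \eqref{eq:zeta} and the choice of $L$, we have $\zeta(v,\lambda)<-\bar\zeta$ when $|v|\ge3$, while $\zeta(1,\lambda)>\bar\zeta$. Between two consecutive $\lambda_i$, the function $v(\bb(\lambda))$ takes the value $1$. There are consequently $2M$ intervals with disjoint interiors, on each of which $\hat\zeta$ passes from one side of $[-\bar\zeta,\bar\zeta]$ to the other. For an equality, $\zeta(v,\lambda)>\bar\zeta$ when $v\le-3$ and $\zeta(v,\lambda)<-\bar\zeta$ when $v\ge3$, which gives $M$ such intervals.

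On each interval, the intermediate value theorem gives successive points at which $\hat\zeta$ takes the values $\zeta_0,\dots,\zeta_R$, in this order or its reverse. By Step~1, $v'(\lambda\bm\Gamma(\hat\zeta(\lambda)))$ is non-zero at these points and changes sign $R$ times. In total it changes sign at least $2MR$ times, or $MR$ times for an equality, along a finite list of values of $\lambda$. By \eqref{eq:comp_limit}, $v'(\bx^\eta)$ has the same signs on this list when $\eta$ is small. Since $v'$ is affine in the new coefficients, the result follows.
\end{proof}

\begin{theorem}[Paths of nearly maximal length]
\label{thm:lower}
Let $m,m_e\ge0$, and write $p=k_0+k_1+\dots+k_{m+m_e}$ with positive integers $k_i$. There is an admissible problem with $n=p$, having $m$ inequalities and $m_e$ equalities whose rows are linearly independent, for which
\[
\Nk\ge2^{m-1}(3^{k_0}-1)\prod_{i=1}^{m+m_e}\bigl(3^{k_i}-2^{k_i}\bigr).
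\]
\end{theorem}

\begin{proof}
Take a block of size $k_0$, and consider the unconstrained LASSO with $\bm H=\bm Q$ and $\bm h=\bm q$. Its solution is $\bb(\lambda)=\lambda\bx(1/\lambda)$. A linear function of $(t,\bx(t))$, evaluated at $t=1/\lambda$ and multiplied by $\lambda$, is an affine function of $\bb(\lambda)$. By Proposition~\ref{prop:block}(i), this problem is $\frac12(3^{k_0}-1)$-alternating. Apply Proposition~\ref{prop:compose} once for each constraint, with block sizes $k_1,\dots,k_{m+m_e}$, and use \eqref{eq:alt}.
\end{proof}

\begin{corollary}[The worst case to first order]
\label{cor:sharp}
Let $k=\lfloor p/(m+m_e+1)\rfloor\ge1$. With maxima taken over admissible problems having the given $p$, $m$ and $m_e$,
\[
\bigl[1-(2/3)^k\bigr]^{m+m_e+1}
\le\frac{\max\Nk}{2^{m-1}3^p}
\le\frac{\max\Ns}{2^{m-1}3^p}<1.
\]
In particular, both maxima are $(1-o(1))\,2^{m-1}3^p$ as $p\to\infty$, uniformly over $m+m_e+1\le p/\log_{3/2}p$.
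\end{corollary}

\begin{proof}
Take every $k_i\ge k$ in Theorem~\ref{thm:lower}, and use Theorem~\ref{thm:upper}. In the stated range $k>\log_{3/2}p-1$, so $(2/3)^k<3/(2p)$. The left-hand side is then at least
\[
1-(m+m_e+1)(2/3)^k\ge1-\frac{3}{2\log_{3/2}p}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} concerns the path itself. It therefore applies to every method that produces at most one affine segment per step, whatever rule it uses for the multipliers. In the range of Corollary~\ref{cor:sharp}, CLASSO has asymptotically the smallest possible worst-case step count.
\end{remark}

\subsection{Many constraints}

The second term of the minimum in \eqref{eq:upper} also has the correct order. Here the steps come from the certificate, at a point where many dependent rows bind.

\begin{theorem}[Long traversals of a short path]
\label{thm:certificate}
Let $p\ge2$ and $m\ge1$, and write $m-1=r_1+\dots+r_{p-1}$ with non-negative integers $r_j$. There is an admissible problem with $\bm H=\bm I_p$, having $m$ inequalities and $p-1$ equalities, for which
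\[
\Nk=2\qquad\mbox{and}\qquad\Ns\ge\prod_{j=1}^{p-1}(r_j+1).
\]
\end{theorem}

\begin{proof}
The construction is given in Appendix~\ref{app:certificate}.
\end{proof}

\begin{corollary}[The worst case for all $p$ and $m$]
For $p\ge2$ and $m\ge1$, the maximum of $\Ns$ over admissible problems with $p$ coefficients, $m$ inequalities and any number of equalities lies between the two quantities in \eqref{eq:intro_many}. For fixed $p$ it is $\Theta(m^{p-1})$.
\end{corollary}

\begin{proof}
Put $d=p-1$. Choosing the $r_j$ as equally as possible gives $r_j+1\ge\lceil m/d\rceil\ge\frac12(1+m/d)$. In the other direction, Theorem~\ref{thm:upper} gives $\Ns\le9\cdot6^d\binom{m+d}{d}$, and $\binom{m+d}{d}\le[{\rm e}(1+m/d)]^d$.
\end{proof}

\begin{remark}
With every $r_j=1$, CLASSO takes at least $2^{p-1}$ steps on a problem with $2p-1$ rows and two kinks. Its step count is therefore not bounded by any polynomial in the dimensions and the number of kinks.
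\end{remark}

\section{Conclusions}\label{sec:conc}

We have reduced the termination bound for CLASSO from $36^p16^m$ to $2^{m-1}(3^p-1)$, without changing the algorithm or adding a hypothesis. When the total number of constraints is at most $p/\log_{3/2}p-1$, this bound is attained to first order by the number of kinks. This extends the worst-case result of \citet{Mairal2012} to the constrained LASSO, with a factor of two for each inequality. For fixed $p$, the worst-case step count grows as $m^{p-1}$, and nearly all of the steps may be spent on the certificate.

Our bounds do not determine the exponential rate when $m$ is proportional to $p$. If $m+m_e+1=p/k$ for a fixed integer $k$, the two sides of Corollary~\ref{cor:sharp} differ by the factor $[1-(2/3)^k]^{-p/k}$. Its rate is exponentially small in $k$, but it is not zero. A single block already cuts as many sign cells as a hyperplane can, so removing this loss would appear to require several constraints to share the same coefficients.

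\appendix

\section{Proof of the bound on violation sets}\label{app:count}

A family of sets \emph{shatters} a set $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. We use the lemma of \citet{Pajor1985}: a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.

\smallskip\noindent\textit{Step 1: reduction to vertices.} Let $r\le p$ be the rank of the inequality rows. If $r=0$, then $\mathcal Z=\{\varnothing\}$. Otherwise we factor out their common kernel and work in $\mathbb R^r$, where every nonempty face of $P$ contains a vertex. For a vertex $\bm v$, let $B(\bm v)$ be its set of binding rows, which has rank $r$.

Let $z=z(\bb)\in\mathcal Z$. The face of $P$ on which the rows of $z$ bind is nonempty, so $z\subseteq B(\bm v)$ for some vertex $\bm v$. With $\bxi=\bb-\bm v$ we then have
\begin{equation}
z=\{i\in B(\bm v):\bm a_i\tr\bxi>0\}.
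\label{eq:trace}
\end{equation}
Multiplying $\bxi$ by a positive number, we may assume that $\xi_1\in\{-1,0,1\}$.

\smallskip\noindent\textit{Step 2: the count at one vertex.} Fix $\bm v$ and the value of $\xi_1$, and let $\mathcal F$ be the family of all the resulting sets \eqref{eq:trace}. We claim that if $\mathcal F$ shatters $J$, then the rows indexed by $J$ are linearly independent even after their first entries are deleted.

If not, there are numbers $\alpha_i$, not all zero, such that $\sum_{i\in J}\alpha_i\bm a_i\tr\bxi$ has a constant value $\kappa$ when $\xi_1$ is fixed. A point $\bxi$ that selects exactly $\{i:\alpha_i>0\}$ from $J$ shows that $\kappa\ge0$, strictly if some $\alpha_i>0$. A point that selects exactly $\{i:\alpha_i<0\}$ shows that $\kappa\le0$, strictly if some $\alpha_i<0$. This is a contradiction.

Every shattered set is thus independent and has at most $r-1$ elements. It can be extended to an independent subset of $B(\bm v)$ of size $r-1$. If there are $n(\bm v)$ such subsets, Pajor's lemma gives $|\mathcal F|\le2^{r-1}n(\bm v)$.

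\smallskip\noindent\textit{Step 3: summing over vertices.} Any $r-1$ independent rows bind along a line, and a line contains at most two vertices of $P$. Hence $\sum_{\bm v}n(\bm v)\le2\binom{m}{r-1}$. Allowing for the three values of $\xi_1$,
\[
|\mathcal Z|\le3\cdot2^{r}\binom{m}{r-1}\le3\cdot2^p\binom{m+p-1}{p-1},
\]
where the last step uses $\binom{m+p-1}{p-1}=\sum_j\binom mj\binom{p-1}j$. This proves Proposition~\ref{prop:Z}.

\section{Proof of the long-traversal theorem}\label{app:certificate}

We construct a problem whose feasible set is a ray. For $\lambda\le1$ the solution rests at the end of the ray, while the canonical certificate evaluates a composition of sawtooth maps. Put $d=p-1$ and $N=\prod_{j=1}^d(r_j+1)$.

\smallskip\noindent\textit{Step 1: the sawtooth maps.} Let $\tau_{ji}=i/(r_j+1)$. Let $T_j$ take the values $0$ and $-1$ alternately at the points $-\tau_{ji}$, $i=0,\dots,r_j+1$, and be affine between them. Extending its outer pieces to the whole line, we may write
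\[
T_j(u)=\alpha_j+\kappa_ju+\sum_{i=1}^{r_j}\kappa_{ji}(u+\tau_{ji})_+.
\]
Each of the $r_j+1$ pieces of $[-1,0]$ is mapped onto $[-1,0]$. There is therefore a set $G\subset[0,1]$ of $N+1$ points at which $T_d\circ\dots\circ T_1(-\lambda)$ is alternately $0$ and $-1$.

\smallskip\noindent\textit{Step 2: the problem.} Let $0<\eta<1$ and $\bxi=(\xi_0,\dots,\xi_d)\tr$, with the conventions $\kappa_0=0$ and $\xi_{d+1}=0$. For $1\le j\le d$ and $1\le i\le r_j$, define the linear forms
\[
L_0=\xi_0,\qquad
L_j=\eta^j(\xi_j-\kappa_{j-1}\xi_{j-1}),\qquad
L_{ji}=\eta^{j+1/2}(\xi_j+\tau_{ji}\xi_0-\eta\kappa_{ji}\xi_{j+1}),
\]
and let $\bm C$ be the matrix having these forms as its rows. Let $\bm B$ be the invertible $p\times p$ matrix with columns
\[
(\eta^2/p)\bm1,\quad \eta^2\bm e_1,\quad \bm e_2-\bm e_1,\quad\dots,\quad\bm e_d-\bm e_1,
\]
where $\bm e_1,\dots,\bm e_p$ are the coordinate vectors and $\bm1$ is their sum. We impose the $d$ equalities $L_j=0$, $j\ge1$, and the $m$ inequalities $L_0\le0$ and $L_{ji}\le0$, all evaluated at $\bm B^{-1}(\bb-\bm1)$. Thus $\bm A=\bm C\bm B^{-1}$ and $\bm b=\bm A\bm1$.

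Define $\bm\psi(\lambda)$ by
\[
\psi_0=1-\eta^2\lambda,\qquad
\psi_1=-\eta^2\lambda,\qquad
\psi_j=\eta^{2j}\alpha_{j-1}\quad(2\le j\le d),
\]
and take $\bm H=\bm I_p$ and $\bm h=\bm1+(\bm B\tr)^{-1}\bm\psi(0)$. Since $\bm B\tr\bm1=\eta^2(1,1,0,\dots,0)\tr$, we have
\begin{equation}
\bm B\tr(\bm h-\bm1-\lambda\bm1)=\bm\psi(\lambda).
\label{eq:psi}
\end{equation}

\smallskip\noindent\textit{Step 3: the primal path.} The equalities force $\xi_1=\dots=\xi_d=0$, and every inequality then reduces to $\xi_0\le0$. The feasible set is thus $\{u\bm1:u\le1\}$. The first entry of \eqref{eq:psi} at $\lambda=0$ gives $\bm1\tr\bm h/p=1+\eta^{-2}$, so that
\[
\bb(\lambda)=\min\{1,(1+\eta^{-2}-\lambda)_+\}\,\bm1.
\]
There are two kinks, and $\lambda^{(0)}=1+\eta^{-2}$. For $\lambda\le1$ the solution is $\bm1$ and every row binds. By \eqref{eq:kkt} and \eqref{eq:psi},
\[
\mathcal M(\lambda)=\{\bmu:\bm C\tr\bmu=\bm\psi(\lambda),\ \mu_i\ge0\ (i\in\mathcal I)\}
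\qquad(0\le\lambda\le1).
\]

\smallskip\noindent\textit{Step 4: the canonical certificate.} The function
\[
\Phi(\bxi)=\tfrac12\sum_{j=0}^dL_j^2+\tfrac12\sum_{j,i}(L_{ji})_+^2
\]
is continuously differentiable and strongly convex. Hence $\nabla\Phi(\bxi)=\bm\psi(\lambda)$ has a unique solution $\bxi^\eta(\lambda)$. Dividing equation $j$ by $\eta^{2j}$, we obtain, with errors $O(\eta(1+\norm{\bxi}))$,
\[
\xi_0=1,\qquad\xi_1=-\lambda,\qquad
\xi_{j+1}=\alpha_j+\kappa_j\xi_j+\sum_i\kappa_{ji}(\xi_j+\tau_{ji}\xi_0)_+\quad(1\le j<d).
\]
By Proposition~\ref{prop:tri}, as $\eta\to0$ we have $\xi_0^\eta\to1$ and
\begin{equation}
\alpha_d+\kappa_d\xi_d^\eta+\sum_i\kappa_{di}(\xi_d^\eta+\tau_{di}\xi_0^\eta)_+
\ \longrightarrow\ T_d\circ\dots\circ T_1(-\lambda).
\label{eq:output}
\end{equation}
Fix $\eta$ so small that, at every $\lambda\in G$, we have $\xi_0^\eta>0$ and the two sides of \eqref{eq:output} differ by less than $\frac12$.

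For $\lambda\in G$, put $\bmu=\bm\pi(\bm C\bxi^\eta)$. Since $\xi_0^\eta>0$, we have $\bm C\tr\bmu=\nabla\Phi(\bxi^\eta)=\bm\psi(\lambda)$, so $\bmu\in\mathcal M(\lambda)$. For any $\bmu'\in\mathcal M(\lambda)$,
\[
\bmu\tr\bmu'\ge(\bm C\bxi^\eta)\tr\bmu'=\bm\psi(\lambda)\tr\bxi^\eta=(\bm C\bxi^\eta)\tr\bmu=\norm{\bmu}^2.
\]
Hence $\norm{\bmu'}\ge\norm{\bmu}$, and $\bmu=\bmu^\star(\lambda)$.

\smallskip\noindent\textit{Step 5: counting steps.} The entries of $\bmu$ belonging to $L_0,\dots,L_d$ are the values of these forms, and so determine $\bxi^\eta$ linearly. The entry belonging to $L_{di}$ is $\eta^{d+1/2}(\xi_d^\eta+\tau_{di}\xi_0^\eta)_+$. On $G$, the left-hand side of \eqref{eq:output} therefore equals $V(\bmu^\star(\lambda))$ for a fixed affine function $V$. Its values at the $N+1$ points of $G$ lie alternately above and below $-\frac12$.

By Proposition~\ref{prop:step}, $V(\bmu^\star(\lambda))$ is affine on the closed interval of each step, and these intervals cover $[0,\lambda^{(0)}]\supset G$. A continuous function with $N$ successive increments of alternating sign needs at least $N$ affine pieces. Thus $\Ns\ge N$, which proves Theorem~\ref{thm:certificate}.

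\end{document}
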